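\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\calF}{\mathcal F}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\calW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbb I}
\newcommand{\sS}{\mathsf S}
\newcommand{\eu}{\mathrm e}
\newcommand{\ecore}{e_{\rm core}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}

\title{Minimax $K$-Bit Tail-Cost Learning for LLM Routing:\\ Frozen and Moving Meshes under Adaptive Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

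\begin{document}
\maketitle

\begin{abstract}
A budgeted router must bound the cost of a language-model call before it sees the response. Qin, Yu, Zhang, and Zhang learn such a bound from $K$-bit length labels and $d$ adaptively generated features. After $n$ calls, their bound exceeds the conditional cost quantile by $O(2^{-K}+\sqrt{K/n})$. We improve both terms and determine the optimal rate jointly in $K$, $d$, and $n$. For their frozen mesh and their ridge estimator, a self-normalized inequality that is uniform over thresholds removes $K$ from the estimation term. At fixed confidence and for well-conditioned designs, the excess becomes $O(2^{-K}+d/\sqrt n)$. If the $2^K\ge4$ intervals may move between calls, a new learner attains
$O\big(d/\sqrt n+2^{-K/2}\log n\,\sqrt{d(d+\log n)/n}\big)$,
so the resolution floor disappears. With two moving intervals the rate is $(d(d+\log n)/n)^{1/3}$. For $3\le d\le n^{1/4}$, we match all three rates by lower bounds over all learners. With two bits and no condition on the design, the total excess over $n$ calls is $\widetilde O(d\sqrt n)$.
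\end{abstract}

\section{Introduction}

A router that serves tasks from a fixed budget has to price each call to a large language model (LLM) before the response length is known. Qin, Yu, Zhang, and Zhang \cite{QYZZ} use an upper bound on the conditional $(1-\delta_c)$ cost quantile as this price. Their learner records which of $2^K$ fixed intervals contains each response length and regresses the resulting threshold labels on $d$ features. The features depend on earlier calls, since they describe retries and the remaining budget.

The main theorem of \cite{QYZZ} bounds the excess of the price over the true quantile by $O(2^{-K}+\sqrt{K/n})$ after $n$ calls. Take failure probability $\delta$, a well-conditioned design, and a fitting horizon comparable to $n$. With the calibration written out, their bound has order at most
\begin{equation}
2^{-K}+\sqrt{\frac{d\,(d\log n+K+\log(1/\delta))}{n}}.
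\label{eq:old}
\end{equation}
They show that both terms are attained when their own confidence radius is used.

Consider an operator who runs this router with $K=2$, as in the experiments of \cite{QYZZ}. The first term of \eqref{eq:old} does not shrink however many calls are logged, and the second appears to penalize a finer mesh. The operator cannot tell whether these losses belong to the problem or to the method. This raises our question: \textit{how small can a valid tail-cost bound be when each call supplies $K$ bits and the features are generated adaptively?} We make three contributions.

First, we show that a finer mesh costs nothing in the order of the estimation error. Under the assumptions of \cite{QYZZ}, and changing only the confidence radius, we replace \eqref{eq:old} by
\begin{equation}
\varepsilon_K^{\rm fr}(n)=2^{-K}+\sqrt{\frac{d\,(d+\log(1/\delta))}{n}}.
\label{eq:frozen-rate}
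\end{equation}
The tool is a self-normalized inequality that holds for any number of thresholds at once. It rests on the observation that a linear survival model forces all conditional length distributions to be dominated by a single measure of mass at most $d$.

Second, we remove the floor $2^{-K}$ by moving the edges, a direction that \cite{QYZZ} propose for future work. Each call still reports one of at most $2^K$ intervals. With $\Lambda_n=\log(\eu n/\delta)$, our learner has excess of order
\begin{equation}
\varepsilon_K(n)=
\begin{cases}
\displaystyle\Big(\frac{d\,(d+\Lambda_n)}{n}\Big)^{1/3},&K=1,\\[8pt]
\displaystyle\sqrt{\frac{d\,(d+\log(1/\delta))}{n}}+\Lambda_n\sqrt{\frac{d\,(d+\Lambda_n)}{2^Kn}},&K\ge2.
\end{cases}
\label{eq:moving-rate}
\end{equation}
The length distributions may have atoms, and the features may be chosen by an adversary. For $K\ge2$, we also bound the total excess over $n$ calls by $\widetilde O(d\sqrt n)$ without any eigenvalue condition.

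Third, we prove that \eqref{eq:frozen-rate} and \eqref{eq:moving-rate} are optimal up to constants, jointly in $K$, $d$, $n$, and $\delta$, for $3\le d\le n^{1/4}$ and $1/n\le\delta\le1/4$. These lower bounds apply to every learner. For $K\ge2$, the bound \eqref{eq:moving-rate} cannot be improved even by interactive $K$-bit encoders that do not use intervals.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} states the problem, and Section~\ref{sec:method} describes the learners and summarizes their guarantees. Section~\ref{sec:conclusion} concludes. Formal statements and all proofs are in \ref{app:proofs}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $J=2^K$, and $\|x\|_A=\sqrt{x^\top Ax}$. The map $\clip$ projects onto $[0,1]$, $\1\{\cdot\}$ is an indicator, and $\eu$ is Euler's number. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $K,d,n,N$, or $\delta$. The notation $\widetilde O$ suppresses logarithmic factors.

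\section{Literature Review}
\label{sec:related}

The closest work is \cite{QYZZ}. We take from it the model, the ridge heads, the first-safe-edge rule, and the step that turns a probability error into a length error (Lemma~\ref{lem:edge}). Three further streams are relevant.

\subsection{Confidence Bands under Dependence}

For independent and identically distributed data, uniformity over thresholds costs only a constant \cite{Massart}, and uniformity over time adds an iterated logarithm \cite{HR}. Under arbitrary dependence, thresholds satisfy no uniform law of large numbers \cite{RST}. Mineiro and Howard \cite{MH} obtain bands of width about $\sqrt{\log n/n}$ for the time-averaged conditional distribution under a smoothness condition. Hultberg, Zachariah, and Ribeiro \cite{HZR} obtain widths governed by the depth of a search tree. These bands concern an average of past distributions, whereas a router must predict at a new feature.

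That domination by a fixed measure tames an adaptive adversary is the theme of smoothed online learning \cite{HRS}. We derive such domination from the linear model through a barycentric spanner \cite{AK}. We then use chaining with brackets, in the tradition of Ossiander \cite{Oss}.

\subsection{Regression with Adaptive Features}

The calibration in \cite{QYZZ} applies the bound of Abbasi-Yadkori, P\'al, and Szepesv\'ari \cite{APS} to each threshold and takes a union bound. Zhang, Makur, and Azizzadenesheli \cite{ZMA} give self-normalized bounds for distribution regression with known basis distributions and one unknown weight vector. Here every threshold has its own unknown vector.

Our Lemma~\ref{lem:bern} is a variant of the Bernstein-type bound of Zhou and Gu \cite{ZG}, proved through the recursion of Dani, Hayes, and Kakade \cite{DHK}. Our pilot estimator uses the uncertainty weights of He, Zhou, Zhang, and Gu \cite{HZZG}.

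\subsection{Learning Distributions from Coarsened Feedback}

Without features, learning a distribution function on $D$ points to accuracy $\epsilon$ from one threshold per sample takes on the order of $\epsilon^{-3}\log D$ samples for large $D$ \cite{MN,OGKG}. Our mesh for $K=1$ is the random-threshold scheme of \cite{MN}. Dai, Lin, and Slivkins \cite{DLS} estimate a single distribution function from interval queries arranged in a segment tree. Chen, Kairouz, and \"Ozg\"ur \cite{CKO} use interaction to fit an encoder to an unknown discrete distribution. Our moving mesh uses both ideas. The new difficulty is that the distribution changes at every call, so the tree must be rebuilt from a regression whose noise depends on the earlier trees.

Our lower bounds use Assouad's method and the principle that a $K$-bit message has an information budget of order $2^K$ \cite{BHO,ACST}. Liu, Chang, and Hu \cite{LCH} use a shared budget of this kind to obtain a $\log^2 n/n$ integrated squared error for locally private distribution functions. Our contribution to this stream is the treatment of adaptive features and the joint dependence on $d$ and $K$.

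\section{Problem Statement}
\label{sec:model}

\subsection{Calls, Features, and Information}

Cost heads are fitted separately for each model, so we fix one model and number its calls $t=1,2,\dots$. For a menu $\mathcal M$ of models, replace $\delta$ by $\delta/|\mathcal M|$. Let $\calF_t$ be the history before call $t$. The feature $x_t\in\R^d$ is $\calF_t$-measurable and otherwise arbitrary. The response length $Y_t\in[0,\ell_{\max}]$ is $\calF_{t+1}$-measurable.

As in \cite[EC.1.3]{QYZZ}, at each edge $e>0$ available to the learner there is a fixed vector $\theta(e)$ with
\begin{equation}
\Pr(Y_t>e\mid\calF_t)=x_t^\top\theta(e),\qquad \|x_t\|\le1,\qquad\|\theta(e)\|\le S.
\label{eq:linear}
\end{equation}
The unit bound on features is a normalization. If the router stops calling the model, we pad the sequence with $x_t=0$ and $Y_t=0$. For edges $e_1<e_2<\cdots$, write $\theta_j=\theta(e_j)$ and $y_{t,j}=\1\{Y_t>e_j\}$.

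Let $\Sigma_n=\sum_{t\le n}x_tx_t^\top$ and $V_n=\gamma I+\Sigma_n$, where $\gamma>0$ is fixed. We write the eigenvalue condition of \cite{QYZZ} as
\begin{equation}
\lambda_{\min}(V_n)\ge\frac{n}{\chi d},\qquad \chi\ge1.
\label{eq:cond}
\end{equation}
A design is \emph{well conditioned} if $\chi$ is bounded. Condition \eqref{eq:cond} is used for rates and is never needed for coverage.

\subsection{Meshes and Encoders}

A \emph{frozen mesh} has deterministic edges $0=e_0<\dots<e_J\le\ell_{\max}$, and call $t$ reveals $(y_{t,j})_{j\in[J]}$. In the upper bounds, a mesh built from separate data is handled by conditioning on those data.

A \emph{moving mesh} partitions the lengths into at most $J$ intervals before each call and reveals the interval containing $Y_t$. The partition may depend on the features so far, on earlier labels, and on random draws. The draws for call $t$ are independent of $(\calF_t,Y_t)$ and are included in $\calF_{t+1}$.

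A \emph{general $K$-bit encoder} uses the same information to choose any randomized map from $Y_t$ to $[J]$. In all cases the learner sees only the features, the labels, and its own draws.

\subsection{Objective}

A \emph{query} is a feature $x$ with $\|x\|\le1$, together with the survival function $p$ of a length in $[0,\ell_{\max}]$ such that $p(e)=x^\top\theta(e)$ at the available edges. The learner sees only $x$ and reports a length $\hat e(x)$. For a tolerance $\delta_c\in(0,1)$, the target is $q=\inf\{\ell\ge0:p(\ell)\le\delta_c\}$. The input charge is known and cancels, so with output price $\rho$ the excess cost is
\[
\hat c^+-c^{\delta_c}=\rho\,(\hat e(x)-q).
\]
The report \emph{covers} the query if $p(\hat e(x))\le\delta_c$, or equivalently if $\hat e(x)\ge q$.

We use the local margin condition of \cite{QYZZ}. For some $\nu,u_0>0$,
\begin{equation}
p(q+u)\le\delta_c-\nu u,\qquad0\le u\le u_0.
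\label{eq:margin}
\end{equation}
Let $[0,\ecore]\subseteq[0,\ell_{\max}]$ be the core range. A query is \emph{regular} if it satisfies \eqref{eq:margin} and $q+u_0\le\ecore$.

Fix $\delta\in(0,1/4]$. A learner has \emph{accuracy} $\epsilon$ after $n$ calls if, with probability at least $1-\delta$, every regular query satisfies $0\le\hat e(x)-q\le\epsilon$. The guarantee is simultaneous over queries, as is the calibration in \cite{QYZZ}, because the next feature can depend on the data.

\section{Methodology}
\label{sec:method}

\subsection{Cost Learner on a Frozen Mesh}

Given predictions $\hat p_j$ and a bonus $b$, the first-safe-edge rule of \cite{QYZZ} is
\begin{equation}
U_j=\min_{i\le j}\clip(\hat p_i+b),\qquad
\hat e=\min\big(\{e_j:U_j\le\delta_c\}\cup\{\ell_{\max}\}\big).
\label{eq:rule}
\end{equation}
We keep their ridge heads and the form of their bonus,
\begin{equation}
\hat p_j=x^\top V_n^{-1}\sum_{t\le n}x_ty_{t,j},\qquad b=\beta_n\|x\|_{V_n^{-1}}.
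\label{eq:heads}
\end{equation}
The only change is the radius. With an absolute constant $C_1$, we set
\begin{equation}
\beta_n=\sqrt\gamma S+C_1\sqrt{d\log\Big(2+\frac{n}{d\,\lambda_{\min}(V_n)}\Big)+\log\frac1\delta}.
\label{eq:radius}
\end{equation}

\subsection{Moving Mesh}
\label{sec:mesh}

Fix a horizon $N$, and abbreviate $\Lambda=\Lambda_N$ and $\varepsilon=\varepsilon_K(N)$. If $\varepsilon>1$, the learner always reports $\ell_{\max}$. Otherwise let $D$ be the largest power of two with $D\le1/\varepsilon$, and define the \emph{fine grid} $e_j=j\ecore/D$ for $j\in[D]$.

From the single label of a call, we build unbiased substitutes $Z_j$ for all $D$ labels $y_j$. We omit the call index here. If $D<J$, the mesh is the whole fine grid and $Z_j=y_j$. If $D\ge J=2$, the mesh is one uniformly drawn edge $e_i$, and $Z_j=D\,\1\{j=i\}\,y_j$.

Now let $D\ge J\ge4$. The mesh uses a \emph{pilot forecast} $1\ge\bar p_1\ge\dots\ge\bar p_D\ge0$ of the current exceedance probabilities. Add an index $D+1$ with $e_{D+1}=\infty$ and $\bar p_{D+1}=y_{D+1}=0$. Put
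\[
H(j)=\frac{\bar p_j}{2}+\frac{D+1-j}{4D}\in[0,1),\qquad m=\log_2(4D),\qquad k_0=K-2.
\]
The \emph{level-$k$ class} of $j$ consists of the indices that share its \emph{class number} $\lfloor2^kH(j)\rfloor$. Let $\pi_k(j)$ be the largest index in this class. A level-$k$ class splits into at most two classes at level $k+1$. If it splits into two, with largest indices $i<i'$, we call $(e_i,e_{i'}]$ its \emph{link}. The mesh is formed in three steps.
\begin{enumerate}[label=(\roman*)]
\item Include every finite edge of the form $e_{\pi_{k_0}(j)}$.
\item Draw a level $k\in\{k_0,\dots,m-1\}$ with probability $\omega_k=\frac1{2m}+\frac15\,2^{(k-m)/2}$. These numbers sum to less than one. With the remaining probability, draw no level.
\item If level $k$ is drawn, draw a uniform residue modulo $2^{k-k_0}$. Select the level-$k$ classes whose numbers have this residue, and include the finite endpoints of their links.
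\end{enumerate}
A given level-$k$ class is selected with probability $\varrho_k=\omega_k2^{k_0-k}$. The substitute label is
\begin{equation}
Z_j=y_{\pi_{k_0}(j)}+\sum_{k=k_0}^{m-1}
\frac{\1\{\text{the level-$k$ class of $j$ is selected}\}}{\varrho_k}\,
\big(y_{\pi_{k+1}(j)}-y_{\pi_k(j)}\big).
\label{eq:Z}
\end{equation}
A deep link is rarely selected, but under a good forecast it also rarely contains the response. These two effects offset each other in the variance of $Z_j$.

\subsection{Pilot Forecast and Reported Bound}
\label{sec:pilot}

The pilot is a weighted ridge regression on the earlier substitute labels. Set $W_0=I$ and $\alpha=\sqrt{d\Lambda/N}$. At call $t$, compute
\begin{gather}
b_t=\|x_t\|^2_{W_{t-1}^{-1}},\qquad w_t=\min\{1,\alpha/\sqrt{b_t}\},\qquad W_t=W_{t-1}+w_tx_tx_t^\top,
\label{eq:weights}\\
\tilde p_{t,j}=x_t^\top W_{t-1}^{-1}\sum_{u<t}w_ux_uZ_{u,j},\qquad
\bar p_{t,j}=\min_{i\le j}\clip(\tilde p_{t,i}),
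\label{eq:pilot}
\end{gather}
with $w_t=1$ when $b_t=0$. An unfamiliar feature produces a poor forecast and hence noisy substitutes. The weight $w_t$ keeps that noise from spoiling later forecasts.

The bound reported after $n\le N$ calls is unweighted. It is given by \eqref{eq:rule}--\eqref{eq:heads} on the fine grid, with $Z_{t,j}$ in place of $y_{t,j}$ and with radius
\begin{equation}
\beta_n^{\rm mov}=\sqrt\gamma S+C_3\,\varepsilon\sqrt{\frac Nd\Big(1+\frac{N}{d\,\lambda_{\min}(V_n)}\Big)},
\label{eq:radius-mov}
\end{equation}
where $C_3$ depends only on $S$.

\begin{theorem*}[Informal]
For well-conditioned designs, $3\le d\le n^{1/4}$, and $1/n\le\delta\le1/4$, the best accuracy attainable after $n$ calls is $\Theta(\varepsilon_K^{\rm fr}(n))$ with a frozen mesh and $\Theta(\varepsilon_K(n))$ with a moving mesh. The learners above attain these rates. For $K\ge2$, general $K$-bit encoders do no better than moving meshes.
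\end{theorem*}

\begin{remark}
Fix $\delta$. With arbitrarily many bits the optimal accuracy has order $d/\sqrt n$. A frozen mesh reaches this order exactly when $2^K\gtrsim\sqrt n/d$. A moving mesh reaches it exactly when
\[
2^K\gtrsim\log^2n\,\Big(1+\frac{\log n}{d}\Big).
\]
The required number of bits is therefore $3\log_2\log n+O(1)$ for fixed $d$, and it falls to $2\log_2\log n+O(1)$ once $d\ge\log n$. There is no conflict with Proposition~1 of \cite{QYZZ}, which concerns one particular confidence radius.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The two terms in the $K$-bit trade-off of \cite{QYZZ} have different origins. The factor $\sqrt K$ comes from a union bound and can be removed under the same assumptions. The floor $2^{-K}$ is unavoidable on a frozen mesh and disappears when the edges move. Four moving intervals already come within a factor $O(\log^{3/2}n)$ of the accuracy available with unlimited bits.

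\emph{Future work.} We have not optimized the constants or run experiments, and for small $K$ and $n$ the original radius may be numerically smaller. We do not claim that the dependence on $\chi$ is optimal. The moving mesh needs the linear model on its whole fine grid, so its behavior under misspecification deserves study. Finally, our theorems concern the cost bound. A guarantee for the number of tasks solved under the pathwise budget remains open.

\newpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}

\section{Proof and Calibration Details}
\label{app:proofs}

We first state the two upper bounds. We then prove the concentration inequalities behind them, prove the upper bounds, and finish with the lower bounds.

\subsection{Formal Cost-Bound Theorems}

On any grid we take $\ecore$ to be an edge and write $h$ for the largest spacing in $[0,\ecore]$. The spacing condition of \cite{QYZZ} is $h\le C_h2^{-K}$.

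\begin{theorem}[Frozen mesh]
\label{thm:frozen}
Assume \eqref{eq:linear} on a frozen mesh with any $K\ge1$, and use \eqref{eq:rule}--\eqref{eq:radius}. Fix $N\ge1$. With probability at least $1-\delta$, the following hold for all $n\in[N/2,N]$ and all queries, with $r=2\beta_n\|x\|_{V_n^{-1}}$.
\begin{enumerate}[label=(\roman*)]
\item The report covers the query.
\item If \eqref{eq:margin} holds, $r/\nu\le u_0$, and $q+r/\nu\le\ecore$, then
\[
0\le\hat c^+-c^{\delta_c}\le\rho\,(h+r/\nu).
\]
For a regular query, the excess is at most $\rho\,(h+\ell_{\max}r/(\nu u_0))$ whatever the size of $r$.
\item If \eqref{eq:cond} holds at $n$, then
\[
r\le2\sqrt{\frac{\chi d}{n}}\Big(\sqrt\gamma S+C_1\sqrt{d\log(2+\chi)+\log(1/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}

To obtain a statement for all $n$ at once, use failure probability $\delta/((i+1)(i+2))$ for $2^i\le n<2^{i+1}$. This adds $O(\log\log(3n))$ to $\log(1/\delta)$ and requires no horizon.

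\begin{theorem}[Moving mesh]
\label{thm:moving}
Assume \eqref{eq:linear} on the fine grid, and run the learner of Sections~\ref{sec:mesh}--\ref{sec:pilot} with horizon $N$. Every mesh has at most $2^K$ intervals. Put $g=1+2^{-K/2}\Lambda$. There are constants $C_2,C_3$ depending only on $S$, and $C$ depending only on $S,\gamma,\ell_{\max}$, and $\nu u_0$, such that the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item For all $n\le N$, the report covers every query. If \eqref{eq:cond} holds at $n$, every regular query satisfies
\[
0\le\hat c^+-c^{\delta_c}\le C\rho\,\chi\,\frac Nn\,\varepsilon_K(N).
\]
\item Let $K\ge2$, and price call $t$ by \eqref{eq:rule} with predictions $\tilde p_{t,j}$ and bonus $C_2g\sqrt{d\Lambda\,b_t}$. Every call is covered. If every call is a regular query, then, with no condition on the design,
\[
\sum_{t\le N}\big(\hat c_t^+-c_t^{\delta_c}\big)\le C\rho\,g\Lambda\,d\sqrt N .
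\]
\end{enumerate}
\end{theorem}

If the horizon is unknown, restart on epochs of lengths $2^i$ with failure probabilities $\delta/((i+1)(i+2))$. Summing over epochs gives (ii) for every $N$ with a larger constant. Part (i) applies to the last completed epoch whenever the design of that epoch satisfies \eqref{eq:cond}.

Both proofs end with the following step, which is the argument of \cite[Theorem~1]{QYZZ}.

\begin{lemma}
\label{lem:edge}
Suppose $|\hat p_j-p(e_j)|\le b$ for all $j$, and put $r=2b$. Then the report \eqref{eq:rule} satisfies conclusions (i) and (ii) of Theorem~\ref{thm:frozen}.
\end{lemma}

\begin{proof}
Since $p$ is nonincreasing, $p(e_j)\le U_j\le p(e_j)+r$. Together with $p(\ell_{\max})=0$, this gives coverage. Under the conditions in (ii), let $e_j$ be the first positive edge at or above $q+r/\nu$. Then $U_j\le p(q+r/\nu)+r\le\delta_c$, so $\hat e\le e_j\le q+r/\nu+h$. For a regular query, this applies when $r\le\nu u_0$, and we have $u_0\le\ell_{\max}$. When $r>\nu u_0$, use $\hat e-q\le\ell_{\max}$.
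\end{proof}

\subsection{Concentration for the Estimation Bound}

Let $z_t\in\R^d$ be $\calF_t$-measurable, and let $\xi_t$ be $\calF_{t+1}$-measurable with $\E[\xi_t\mid\calF_t]=0$. For $\lambda>0$, put
\[
A_t=\lambda I+\sum_{u\le t}z_uz_u^\top,\qquad \sS_t=\sum_{u\le t}z_u\xi_u.
\]
We use Theorem~1 of \cite{APS}. If $\E[\eu^{\mu\xi_t}\mid\calF_t]\le\eu^{\mu^2R^2/2}$ for all real $\mu$ and all $t$, then for $\iota>0$, with probability at least $1-\eu^{-\iota}$,
\begin{equation}
\|\sS_t\|^2_{A_t^{-1}}\le R^2\big(\log\det(A_t/\lambda)+2\iota\big)\quad\text{for all }t.
\label{eq:APS}
\end{equation}
We also need a version that is sensitive to the variance.

\begin{lemma}
\label{lem:bern}
Let $\sigma,L,\Gamma>0$ be constants. Suppose that almost surely $\log\det(A_N/\lambda)\le\Gamma$ and, for $t\le N$,
\[
\E[\xi_t^2\mid\calF_t]\le\sigma^2,\qquad \|z_t\|_{A_{t-1}^{-1}}|\xi_t|\le L.
\]
Then for $\iota\ge1$, with probability at least $1-\eu^{-\iota}$,
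\[
\max_{t\le N}\|\sS_t\|_{A_t^{-1}}\le3\sigma\sqrt{\Gamma+\iota}+3L\iota.
\]
\end{lemma}

\begin{proof}
Call the right side $\beta$, and put $1/\mu=8\sigma^2+2L\beta+2L^2$. With $P=\sigma\sqrt{\Gamma+\iota}$ and $Q=L\iota$,
\begin{equation}
2\sigma^2\Gamma+\iota/\mu\le8P^2+6PQ+8Q^2\le\beta^2.
\label{eq:beta-ok}
\end{equation}
Write $\Psi_t=\|\sS_t\|^2_{A_t^{-1}}$, $a=z_t^\top A_{t-1}^{-1}\sS_{t-1}$, and $b=\|z_t\|^2_{A_{t-1}^{-1}}$. The Sherman--Morrison formula gives
\[
\Psi_t-\Psi_{t-1}=X-\frac{a^2}{1+b},\qquad X=\frac{2a\xi_t+b\xi_t^2}{1+b}.
\]
On $\{\Psi_{t-1}\le\beta^2\}$ we have $|a|\le\beta\sqrt b$, so $|X|\le2L\beta+L^2\le1/\mu$. Also,
\[
\E[X\mid\calF_t]\le\frac{\sigma^2b}{1+b},\qquad
\E[X^2\mid\calF_t]\le\frac{8\sigma^2a^2+2L^2\sigma^2b}{1+b}.
\]
Use $\eu^y\le1+y+y^2$ for $|y|\le1$, together with $8\mu\sigma^2\le1$ and $2\mu L^2\le1$. On the same event,
\[
\E[\eu^{\mu(\Psi_t-\Psi_{t-1})}\mid\calF_t]\le\exp\Big(\frac{2\mu\sigma^2b}{1+b}\Big)\le(1+b)^{2\mu\sigma^2}.
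\]
Now $1+b=\det A_t/\det A_{t-1}$. Hence $\exp\{\mu\Psi_t-2\mu\sigma^2\log\det(A_t/\lambda)\}$, stopped when $\Psi_t$ first exceeds $\beta^2$, is a supermartingale that starts at one. If it is stopped by time $N$, its value exceeds $\eu^\iota$ by \eqref{eq:beta-ok}. Markov's inequality completes the proof.
\end{proof}

The next inequality replaces the union bound over thresholds.

\begin{proposition}[Self-normalized bound uniform over thresholds]
\label{prop:uniform}
Assume \eqref{eq:linear} on any finite set of edges. Let $w_t\in[0,1]$ be $\calF_t$-measurable, and fix $\lambda>0$ and $N\ge1$. Put $A_t=\lambda I+\sum_{u\le t}w_ux_ux_u^\top$ and $\Gamma=d\log(1+N/(\lambda d))$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$,
\[
\max_{t\le N}\max_j\Big\|\sum_{u\le t}w_ux_u\,(y_{u,j}-x_u^\top\theta_j)\Big\|_{A_t^{-1}}
\le C_0\sqrt{\Gamma+\log(\eu d/\delta)}.
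\]
\end{proposition}

\begin{proof}
Put $\calL=\Gamma+\log(\eu d/\delta)$, $z_t=\sqrt{w_t}\,x_t$, and $\xi_{t,j}=\sqrt{w_t}\,(y_{t,j}-x_t^\top\theta_j)$. The sum to be bounded is $\sS_{t,j}=\sum_{u\le t}z_u\xi_{u,j}$. The arithmetic--geometric mean inequality gives $\log\det(A_N/\lambda)\le\Gamma$.

\emph{Step 1: domination.} The deterministic compact set
\[
\mathcal X=\{x:\|x\|\le1,\ 1\ge x^\top\theta_1\ge x^\top\theta_2\ge\dots\ge0\}
\]
contains every $x_t$ almost surely. Among the bases of its span that are drawn from $\mathcal X$, choose one, $(v_i)$, of maximal absolute determinant. By Cramer's rule, every $x\in\mathcal X$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Define the nonincreasing function $H(j)=\sum_iv_i^\top\theta_j\in[0,d]$. For $j\le j'$, each $v_i^\top(\theta_j-\theta_{j'})$ is nonnegative, so
\begin{equation}
\E[y_{t,j}-y_{t,j'}\mid\calF_t]=x_t^\top(\theta_j-\theta_{j'})\le H(j)-H(j').
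\label{eq:dom}
\end{equation}

For $k\ge0$, group the indices into level-$k$ classes by the value of $\lfloor2^kH(j)\rfloor$, and let $\pi_k(j)$ be the largest index in the class of $j$. These classes are deterministic and nested, and level $k$ has at most $d2^{k+1}$ of them. Put $m=\lceil\log_2N\rceil$ and $\iota_k=\log(4^{k+2}d/\delta)$. Allowing failure probability $\eu^{-\iota_k}$ for each level-$k$ class costs at most $\delta2^{-k-3}$ at level $k$. The events below therefore hold together with probability at least $1-\delta$.

\emph{Step 2: the finest classes.} For a level-$m$ class with extreme indices $j^-\le j^+$, let $T=\sum_{t\le N}(y_{t,j^-}-y_{t,j^+})$. By \eqref{eq:dom}, each summand is Bernoulli with conditional mean at most $1/N$. Hence $\E\eu^T\le\eu^2$, and $T\le2+\iota_m$ except with probability $\eu^{-\iota_m}$.

For every $j$ in the class, the numbers $r_u=\xi_{u,j}-\xi_{u,\pi_m(j)}$ then satisfy $|r_u|\le1$ and $\sum_u|r_u|\le T+1$. The norm $\|\sum_{u\le t}z_ur_u\|_{A_t^{-1}}$ is at most $(\sum_ur_u^2)^{1/2}$, because $\sum_{u\le t}z_uz_u^\top\preceq A_t$. It is also at most $\lambda^{-1/2}\sum_u|r_u|$. Thus, for all $t\le N$ and all $j$,
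\begin{equation}
\|\sS_{t,j}-\sS_{t,\pi_m(j)}\|_{A_t^{-1}}\le\min\big\{\sqrt{3+\iota_m},\ \lambda^{-1/2}(3+\iota_m)\big\}.
\label{eq:remainder}
\end{equation}

\emph{Step 3: the case $\log N\le2\calL$.} Here $\iota_m\le C\calL$. By Hoeffding's lemma, \eqref{eq:APS} applies to each index $\pi_m(j)$ with $R=1/2$ and $\iota=\iota_m$. Adding the first bound in \eqref{eq:remainder} proves the claim.

\emph{Step 4: the case $\log N>2\calL$.} Here $1+N/\lambda\le\eu^\Gamma\le\sqrt N$, so $\lambda^{-1/2}\le N^{-1/4}$. Also $\iota_k\le C\log N$ for $k\le m$. Decompose
\[
\sS_{t,\pi_m(j)}=\sS_{t,\pi_0(j)}+\sum_{k=1}^m\big(\sS_{t,\pi_k(j)}-\sS_{t,\pi_{k-1}(j)}\big).
\]
The term of level $k\ge0$ depends on $j$ only through its level-$k$ class. Its noise is bounded by one and, by \eqref{eq:dom}, has conditional variance at most $2^{1-k}$. Apply Lemma~\ref{lem:bern} to each such term with $L=N^{-1/4}$ and $\iota=\iota_k$, and add the second bound in \eqref{eq:remainder}. This gives
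\[
\|\sS_{t,j}\|_{A_t^{-1}}\le3\sum_{k=0}^m2^{(1-k)/2}\sqrt{\Gamma+\iota_k}+CN^{-1/4}\log^2N\le C\sqrt{\calL},
\]
since $\Gamma+\iota_k\le C(k+1)\calL$ and $N^{-1/4}\log^2N$ is bounded.
\end{proof}

\subsection{Proof for the Frozen Mesh}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
For each $k\ge0$, apply Proposition~\ref{prop:uniform} with $w_t=1$, regularizer $\lambda_k=2^{-k}N/d$, and failure probability $\delta2^{-k-1}$. Work on the intersection of these events.

Given $n\in[N/2,N]$, take the smallest $k$ with $\lambda_k\le\lambda_{\min}(V_n)$. Then $\lambda_kI+\Sigma_n\preceq2V_n$ and $2^k\le\max\{1,4n/(d\lambda_{\min}(V_n))\}$. For a suitable absolute constant $C_1$ and every $j$,
\[
\|\sS_{n,j}\|_{V_n^{-1}}\le\sqrt2\,C_0\sqrt{d\log(1+2^k)+\log(\eu d2^{k+1}/\delta)}\le\beta_n-\sqrt\gamma S.
\]
The prediction error is $\hat p_j-p(e_j)=x^\top V_n^{-1}(\sS_{n,j}-\gamma\theta_j)$, and $\|\gamma\theta_j\|_{V_n^{-1}}\le\sqrt\gamma S$. The error is therefore at most $\beta_n\|x\|_{V_n^{-1}}$ in absolute value. Lemma~\ref{lem:edge} gives (i) and (ii). Substituting \eqref{eq:cond} gives (iii).
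\end{proof}

\subsection{Proof for the Moving Mesh}

Write $\zeta_{t,j}=Z_{t,j}-y_{t,j}$ for the noise added by the mesh and $\eta_t=\max_j|\bar p_{t,j}-x_t^\top\theta_j|$ for the pilot error.

\begin{lemma}
\label{lem:mesh}
Let $D\ge J\ge4$. The mesh has at most $J$ intervals, and all $Z_{t,j}$ can be computed from its label and the random draws. With $s^2=16m^2/J$ and $B=400D/J$,
\[
\E[\zeta_{t,j}\mid\calF_t]=0,\qquad|\zeta_{t,j}|\le B,\qquad\E[\zeta_{t,j}^2\mid\calF_t]\le s^2+B\eta_t.
\]
\end{lemma}

\begin{proof}
There are at most $2^{k_0}$ classes at level $k_0$, and one of them has largest index $D+1$. At most $2^{k_0}$ links are selected. The number of finite edges is thus at most $3\cdot2^{k_0}-1\le J-1$.

The difference $\Delta_k=y_{\pi_{k+1}(j)}-y_{\pi_k(j)}$ is either identically zero or the indicator that $Y_t$ lies in the link of the level-$k$ class of $j$. So \eqref{eq:Z} uses only observed quantities.

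Consecutive values of $H$ differ by at least $2^{-m}$, which gives $\pi_m(j)=j$ and $y_j=y_{\pi_{k_0}(j)}+\sum_k\Delta_k$. Hence $\E[Z_j\mid\calF_t,Y_t]=y_j$. Within a level-$k$ class, $H$ varies by less than $2^{-k}$, so $\bar p$ varies by at most $2^{1-k}$. Therefore $\E[\Delta_k\mid\calF_t]\le2^{1-k}+2\eta_t$.

At most one summand in \eqref{eq:Z} is nonzero. Bounding the variance by the second moment,
\[
\E[\zeta_{t,j}^2\mid\calF_t]\le\sum_k\frac{2^{1-k}+2\eta_t}{\varrho_k}.
\]
The two parts of $\omega_k$ give, respectively,
\[
\sum_k\frac{2^{1-k}}{\varrho_k}\le4m^22^{-k_0}=s^2,\qquad
\sum_k\frac1{\varrho_k}\le5\cdot2^{m-k_0}\sum_{i\ge1}2^{-i/2}\le\frac{200D}{J}=\frac B2.
\]
Finally, $\zeta_{t,j}$ is the difference of two numbers in $[0,B]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moving}]
If $\varepsilon>1$, the report $\ell_{\max}$ satisfies (i). It also satisfies (ii), because for $K\ge2$,
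\begin{equation}
dg\sqrt N\le N\varepsilon\le2g\Lambda\,d\sqrt N.
\label{eq:eps-range}
\end{equation}
So assume $\varepsilon\le1$. Then $D\le N$ and $h\le2\ell_{\max}\varepsilon$.

We apply Proposition~\ref{prop:uniform} at most twice, with failure probability $\delta/4$ each time. We apply Lemma~\ref{lem:bern} at most three times for each $j\in[D]$, always with $\iota=2\Lambda$. Since $D\eu^{-2\Lambda}\le\delta/8$, all these events hold together with probability at least $1-\delta$. Until Step~4, constants depend only on $S$.

Put $\bar V_n=(N/d)I+\Sigma_n$. The main claim is
\begin{equation}
\Big\|\sum_{t\le n}x_t\zeta_{t,j}\Big\|_{\bar V_n^{-1}}\le C\varepsilon\sqrt{N/d}
\qquad\text{for all }n\le N,\ j\in[D].
\label{eq:claim}
\end{equation}
If $D<J$, then $\zeta_{t,j}=0$ and the claim is trivial.

\emph{Step 1: one bit.} Let $D\ge J=2$. The noise is centered, $|\zeta_{t,j}|\le D$, and its conditional variance is at most $D$. Lemma~\ref{lem:bern} with $z_t=x_t$, $\lambda=N/d$, and $\Gamma=d$ bounds the left side of \eqref{eq:claim} by
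\[
C\sqrt{D(d+\Lambda)}+CD\Lambda\sqrt{d/N}.
\]
Since $D\le1/\varepsilon$ and $d+\Lambda=N\varepsilon^3/d$, the claim follows.

\emph{Step 2: the pilot is accurate.} Let $K\ge2$ and $\beta=C_2g\sqrt{d\Lambda}$. We show that
\begin{equation}
\max_j|\tilde p_{t,j}-x_t^\top\theta_j|\le\beta\sqrt{b_t}
\label{eq:pilot-good}
\end{equation}
for all $t\le N$. Clipping and the running minimum do not increase the uniform distance to a nonincreasing sequence in $[0,1]$. So \eqref{eq:pilot-good} implies $\eta_t\le\beta\sqrt{b_t}$.

By \eqref{eq:pilot} and the Cauchy--Schwarz inequality,
\begin{equation}
|\tilde p_{t,j}-x_t^\top\theta_j|\le\sqrt{b_t}\,\bigg(S+
\Big\|\sum_{u<t}w_ux_u(y_{u,j}-x_u^\top\theta_j)\Big\|_{W_{t-1}^{-1}}
+\Big\|\sum_{u<t}w_ux_u\zeta_{u,j}\Big\|_{W_{t-1}^{-1}}\bigg).
\label{eq:pilot-split}
\end{equation}
We have $\log\det W_N\le d\log(1+N/d)\le d\Lambda$. Proposition~\ref{prop:uniform} with $\lambda=1$ bounds the first norm by $C\sqrt{d\Lambda}$. This proves \eqref{eq:pilot-good} when $D<J$.

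Now let $D\ge J$. By \eqref{eq:eps-range}, $m\le C\Lambda$, and $gJ\ge\Lambda$,
\begin{equation}
s\le\frac{C\Lambda}{\sqrt J}\le Cg,\qquad B\le\frac{400\sqrt N}{dgJ},\qquad \alpha B\,d\Lambda\le400\sqrt{d\Lambda}.
\label{eq:sizes}
\end{equation}
Let $\tau_t$ be the indicator that \eqref{eq:pilot-good} holds at call $t$. It is $\calF_t$-measurable. By Lemma~\ref{lem:mesh},
\begin{equation}
\E[(\tau_t\zeta_{t,j})^2\mid\calF_t]\le s^2+B\beta\sqrt{b_t}.
\label{eq:var}
\end{equation}
Apply Lemma~\ref{lem:bern} with $z_t=\sqrt{w_t}\,x_t$, $\xi_t=\sqrt{w_t}\,\tau_t\zeta_{t,j}$, $\lambda=1$, and $\Gamma=d\Lambda$. Since $w_t\sqrt{b_t}\le\alpha$, we may take $\sigma^2=s^2+\alpha B\beta$ and $L=\alpha B$. By \eqref{eq:sizes}, for all $t\le N$,
\[
\Big\|\sum_{u\le t}w_ux_u\tau_u\zeta_{u,j}\Big\|_{W_t^{-1}}
\le3\sqrt{3d\Lambda\,(s^2+\alpha B\beta)}+6\alpha B\Lambda
\le C(1+\sqrt{C_2})\,g\sqrt{d\Lambda},
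\]
where $C$ is absolute. If $\tau_u=1$ for all $u<t$, the bracket in \eqref{eq:pilot-split} is therefore at most $(S+C+C\sqrt{C_2})\,g\sqrt{d\Lambda}$. Choose $C_2$, depending only on $S$, so that this is at most $\beta$. Then $\tau_t=1$. By induction, $\tau_t=1$ for all $t\le N$.

We also need a deterministic bound on $\sum_t\sqrt{b_t}$. Since $w_tb_t\le1$,
\[
\sum_tw_tb_t\le2\sum_t\log(1+w_tb_t)=2\log\det W_N\le2d\Lambda.
\]
If $w_t<1$, then $1/w_t=w_tb_t/\alpha^2$. Hence $\sum_t1/w_t\le3N$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{t\le N}\sqrt{b_t}\le\sqrt{6Nd\Lambda}.
\label{eq:sum-b}
\end{equation}

\emph{Step 3: the claim for $D\ge J\ge4$.} Call $t$ \emph{familiar} if $B\beta\sqrt{b_t}\le s^2$ and \emph{unfamiliar} otherwise. This classification is $\calF_t$-measurable. We bound the two contributions to \eqref{eq:claim} separately.

For familiar calls, apply Lemma~\ref{lem:bern} with $z_t=x_t$, $\xi_t=\tau_t\zeta_{t,j}\1\{t\text{ is familiar}\}$, $\lambda=N/d$, and $\Gamma=d$. By \eqref{eq:sizes} and \eqref{eq:var}, we may take $\sigma^2=2s^2$ and $L=B\sqrt{d/N}\le400/J$. Their contribution has $\bar V_n^{-1}$-norm at most $C\Lambda\sqrt{(d+\Lambda)/J}$.

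At an unfamiliar call, the variance in \eqref{eq:var} is at most $\sigma_t^2=2B\beta\sqrt{b_t}$. By \eqref{eq:sizes} and \eqref{eq:sum-b}, these numbers sum to at most a deterministic $v=CN\Lambda/J$. Take $z_t=\sigma_tx_t$ and $\xi_t=\tau_t\zeta_{t,j}/\sigma_t$ at unfamiliar calls, and set both to zero at the other calls. With $\lambda=v$, we have $vI\preceq A_t\preceq2vI$ and $\log\det(A_N/v)\le\sum_t\|z_t\|^2/v\le1$. Lemma~\ref{lem:bern} with $\sigma=\Gamma=1$ and $L=B/\sqrt v$ bounds the \emph{Euclidean} norm of their contribution by
\[
C(\sqrt{v\Lambda}+B\Lambda)\le C\Lambda\sqrt{N/J}.
\]
Its $\bar V_n^{-1}$-norm is thus at most $C\Lambda\sqrt{d/J}$. Since all $\tau_t=1$, adding the two contributions proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} Proposition~\ref{prop:uniform} with $w_t=1$ and $\lambda=N/d$ gives
\[
\Big\|\sum_{t\le n}x_t(y_{t,j}-x_t^\top\theta_j)\Big\|_{\bar V_n^{-1}}\le C\sqrt{d+\log(1/\delta)}\le C\varepsilon\sqrt{N/d}.
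\]
Add \eqref{eq:claim} and use $\bar V_n\preceq\big(1+N/(d\lambda_{\min}(V_n))\big)V_n$. As in the proof of Theorem~\ref{thm:frozen}, every prediction error is at most $\beta_n^{\rm mov}\|x\|_{V_n^{-1}}$ for a suitable $C_3$. Under \eqref{eq:cond}, this is at most $C\chi(N/n)\varepsilon$, because $\|x\|_{V_n^{-1}}\le\sqrt{\chi d/n}$ and $\varepsilon\ge\sqrt{d/N}$. Lemma~\ref{lem:edge} gives (i).

For (ii), apply Lemma~\ref{lem:edge} at each call with \eqref{eq:pilot-good}. The total excess is at most
\[
\rho\Big(2\ell_{\max}N\varepsilon+\frac{2\ell_{\max}\beta}{\nu u_0}\sum_{t\le N}\sqrt{b_t}\Big).
\]
Equations \eqref{eq:eps-range} and \eqref{eq:sum-b} complete the proof.
\end{proof}

\subsection{Order Tightness}

\begin{theorem}[Lower bounds for all learners]
\label{thm:lower}
Fix $\delta_c\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\delta_c$, with the following property. Let $n\ge n_0$, $3\le d\le n^{1/4}$, $1/n\le\delta\le1/4$, and $K\ge1$. Consider the instances with
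\[
\ell_{\max}=\ecore=1,\qquad S=2,\qquad\nu=1/2,\qquad u_0=\delta_c/2,
\]
in which \eqref{eq:linear} holds at every length and the features are deterministic and satisfy \eqref{eq:cond} with $\chi=6$. Suppose a learner has accuracy $\epsilon$ after $n$ calls on all of them.
\begin{enumerate}[label=(\roman*)]
\item If it uses a frozen mesh, then $\epsilon\ge c\,\varepsilon_K^{\rm fr}(n)$.
\item If $K\ge2$ and it uses a general $K$-bit encoder, then $\epsilon\ge c\,\varepsilon_K(n)$.
\item If $K=1$ and it uses a moving mesh, then $\epsilon\ge c\,\varepsilon_1(n)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:frozen} with equal spacing and Theorem~\ref{thm:moving} with $N=n$ attain these orders. In the rest of this subsection, constants depend only on $\delta_c$.

\paragraph{Instances.} Put $q_0=1-\delta_c$, $a=\min\{\delta_c,1-\delta_c\}/8$, and $\calW=[q_0-a,q_0+a]$. The function $\psi(\ell)=\min\{\ell/4,(1-\ell)/4,a\}$ equals $a$ on $\calW$. Let $d'=d-2\ge d/3$.

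An instance is a Lipschitz map $G:[0,1]\to\R^{d'}$ that vanishes outside $\calW$ and satisfies $\|G'\|\le1/4$ almost everywhere. For $|v|\le1$ and $u\in\R^{d'}$ with $\|u\|\le1$, the feature $x=(1,v,u)/\sqrt3$ has survival function
\[
p(\ell)=1-\ell+v\psi(\ell)-u^\top G(\ell),\qquad0\le\ell\le1.
\]
This is linear in $x$ with $\|\theta(\ell)\|\le2$, and its density lies in $[1/2,3/2]$. The map $\ell\mapsto\ell+u^\top G(\ell)$ is an increasing bijection of $\calW$. The quantile $q_G(x)$ is thus the solution in $\calW$ of
\begin{equation}
q+u^\top G(q)=q_0+va.
\label{eq:quantile}
\end{equation}
All these queries are regular.

The calls cycle through the $4d'$ features with $v=\pm1$ and $u$ equal to plus or minus a coordinate vector. Each cycle adds at least $\frac43I$ to $\Sigma_n$, and there are at least $n/(8d')$ full cycles. So \eqref{eq:cond} holds with $\chi=6$. Each call involves one coordinate of $G$, and each coordinate is involved in at most $2n/d'$ calls.

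\paragraph{From cost bounds to estimates of $G$.} Fix a finite family of instances. Let $\hat G$ be the first member satisfying $0\le\hat e(x)-q_{\hat G}(x)\le\epsilon$ for all rational $(v,u)$, or any member if none does. When the learner succeeds on the true instance $G$, continuity gives $|q_{\hat G}-q_G|\le\epsilon$ at all queries.

Given $\ell\in\calW$ and a unit vector $u$, choose $v$ so that $q_G(x)=\ell$, and write $\hat q=q_{\hat G}(x)$. By \eqref{eq:quantile},
\[
u^\top(G-\hat G)(\ell)=\hat q-\ell+u^\top\big(\hat G(\hat q)-\hat G(\ell)\big).
\]
Hence, with probability at least $1-\delta$,
\begin{equation}
\sup_\ell\|\hat G(\ell)-G(\ell)\|\le5\epsilon/4.
\label{eq:recover}
\end{equation}

\paragraph{Information in one label.} An encoding map $T$ is described by functions $T_o:[0,1]\to[0,1]$ that sum to one, where $T_o(\ell)$ is the probability of label $o$ at length $\ell$. For a Lipschitz function $\varphi$ vanishing outside $\calW$, define
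\[
\calI_T(\varphi)=\sum_o\frac{\big(\int T_o\varphi'\big)^2}{\int T_o},
\]
omitting labels with $\int T_o=0$. Suppose two of our length distributions have survival functions that differ by $\pm\varphi$. The Kullback--Leibler divergence between their labels is at most the $\chi^2$-divergence, which is at most $2\calI_T(\varphi)$ because densities are at least $1/2$. We use three bounds:
\begin{align}
\calI_T(\varphi)&\le\|\varphi'\|_2^2&&\text{for every $T$},\label{eq:I1}\\
\sum_j\omega_j\calI_T(\varphi_j)&\le J\max_j\omega_j\|\varphi_j'\|_2^2&&\text{for $J$ labels, orthogonal $\varphi_j'$, and $\omega_j\ge0$},\label{eq:I2}\\
\calI_T(\varphi)&\le C\varphi(e)^2&&\text{for a mesh with the single edge $e$}.\label{eq:I3}
\end{align}
The first is the Cauchy--Schwarz inequality. The second follows from Bessel's inequality and $T_o^2\le T_o$. For the third, $\calI_T(\varphi)$ equals $\varphi(e)^2/(e(1-e))$ when $e\in\calW$ and is zero otherwise.

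In the next lemma, suprema run over the maps $T$ available to the learner. All functions are Lipschitz and vanish outside $\calW$.

\begin{lemma}
\label{lem:test}
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi_1,\dots,\varphi_R$ be orthogonal in $L^2$ with $\sqrt{d'}\sum_j|\varphi_j'|\le1/4$ almost everywhere. Put $\omega_j=\|\varphi_j\|_2^2/\sum_i\|\varphi_i\|_2^2$. Then
\[
\sup_T\sum_j\omega_j\calI_T(\varphi_j)\le\frac{d'}{64n}
\quad\text{implies}\quad
\epsilon^2\ge c\,d\sum_j\|\varphi_j\|_2^2.
\]
\item Divide $\calW$ into $M\ge1$ equal blocks, and let $z$ be uniform on a finite set. Let $\varphi_{i,z}$ vanish outside block $i$, with $|\varphi_{i,z}'|\le1/4$. Then
\[
\sup_T\frac1M\sum_i\E_z\,\calI_T(\varphi_{i,z})\le\frac{d'\log(M/\delta)}{100n}
\quad\text{implies}\quad
\epsilon\ge\frac45\min_{i,z}\|\varphi_{i,z}\|_\infty.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_G$ be the joint law of the labels and the learner's draws. The chain rule writes $\KL(P_G\|P_{\tilde G})$ as a sum of one-call divergences averaged under $P_G$. That averaging law does not depend on $\tilde G$. We may therefore sum over alternatives inside the expectation, even though the encoder is interactive.

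(a) Let coordinate $k$ of $G$ be $\sum_j\sigma_{k,j}\varphi_j$, with independent uniform signs $\sigma_{k,j}$. Give the pair $(k,j)$ weight $\omega_j/d'$. Flipping $\sigma_{k,j}$ affects only the calls that involve coordinate $k$, and each of them contributes at most $8\calI_T(\varphi_j)$. The weighted average divergence over single flips is thus at most $(8n/d')\cdot d'/(64n)=1/8$.

By the inequalities of Pinsker and Jensen, the weighted average total variation distance is at most $1/4$. Let $F\in[0,1]$ be the total weight of the signs that $\hat G$ gets wrong. The two-point testing bound for each sign gives $\E F\ge\frac12(1-\frac14)=\frac38$. On the other hand, orthogonality gives $\int\|\hat G-G\|^2=4d'F\sum_j\|\varphi_j\|_2^2$. By \eqref{eq:recover},
\[
\E F\le\frac14+\frac{|\calW|\,(5\epsilon/4)^2}{4d'\sum_j\|\varphi_j\|_2^2}.
\]
Comparing the two bounds proves (a).

(b) Only the first coordinate of $G$ is nonzero. Independently for each $i$, block $i$ is \emph{off} with probability $1/2$, and otherwise it carries $\varphi_{i,z}$ with a uniform $z$. Let $\mathcal A(G)$ be the set of blocks that are on. Suppose the conclusion fails. Then \eqref{eq:recover} gives $P_G\{\mathcal A(\hat G)=\mathcal A(G)\}\ge1-\delta$ for every $G$.

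Draw $i$ uniformly, draw $G$ conditionally on block $i$ being off, and obtain $\tilde G$ by switching block $i$ on with a uniform $z$. Relative to the prior and counting measure on $[M]$, the pair $(G,i)$ has density $\frac2M\1\{i\notin\mathcal A(G)\}$. The pair $(\tilde G,i)$ has density $\frac2M\1\{i\in\mathcal A(\tilde G)\}$. At most $2n/d'$ calls involve the first coordinate, so
\begin{equation}
\E\,\KL(P_G\|P_{\tilde G})\le\frac2M\cdot\frac{2n}{d'}\cdot2\sup_T\sum_i\E_z\,\calI_T(\varphi_{i,z})\le0.08\log(M/\delta).
\label{eq:KL-upper}
\end{equation}

Let $P$ and $Q$ be the average probabilities of the event $\{\mathcal A(\hat G)=\mathcal A(G)\}$ under $P_G$ and under $P_{\tilde G}$. Then $P\ge3/4$ and $Q\le\delta\le1/4$. For fixed $\tilde G$, the events $\{\mathcal A(\hat G)=\mathcal A(\tilde G)\setminus\{i\}\}$ with $i\in\mathcal A(\tilde G)$ are disjoint errors. Hence also $Q\le2\delta/M$. Data processing and convexity give
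\[
\E\,\KL(P_G\|P_{\tilde G})\ge P\log\frac1Q-\log2\ge\frac14\log\frac1Q\ge\frac14\log\frac M{2\delta}\ge\frac18\log\frac M\delta.
\]
This contradicts \eqref{eq:KL-upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On an interval of length $w$, let $y\in[0,1]$ be the affine coordinate. A \emph{bump of height $A$} equals $A\sin(\pi y)$ on the interval and zero elsewhere. Its slope is at most $\pi A/w$. Below, $c_0>0$ is a sufficiently small constant and $n$ is sufficiently large.

\emph{Terms common to all encoders.} Apply Lemma~\ref{lem:test}(a) to one bump on $\calW$ of height $c_0\sqrt{d/n}$. Apply Lemma~\ref{lem:test}(b) with $M=1$ to one bump of height $c_0\sqrt{d\log(1/\delta)/n}$. The slope conditions hold because $d\le n^{1/4}$ and $\delta\ge1/n$. The information conditions follow from \eqref{eq:I1}. Together they give
\begin{equation}
\epsilon\ge c\sqrt{d\,(d+\log(1/\delta))/n}.
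\label{eq:full-info}
\end{equation}

\emph{Part (i).} Some subinterval of $\calW$ of length at least $|\calW|/(J+1)$ has no edge in its interior. Place there, in the first coordinate, a bump of height $c_02^{-K}$. This instance gives the same label distribution as $G=0$. Since $\delta<1/2$, some outcome satisfies \eqref{eq:recover} for both instances, which forces $\epsilon\ge c2^{-K}$. With \eqref{eq:full-info}, this proves (i).

\emph{Part (ii).} Let $R=\lfloor n^{1/10}\rfloor$ and $\mathsf H=\sum_{j\le R}1/j$, so that $\mathsf H$ has order $\log n$.

First take, on $\calW$,
\[
\varphi_j=Aj^{-1/2}\sin(2\pi jy),\qquad j\in[R],\qquad A=c_0\sqrt{d\,\mathsf H/(nJ)}.
\]
These functions are orthogonal, and so are their derivatives. We have $\omega_j=1/(j\mathsf H)$ and $\omega_j\|\varphi_j'\|_2^2\le CA^2/\mathsf H$. So \eqref{eq:I2} gives the information condition of Lemma~\ref{lem:test}(a). The slope condition holds because $\sqrt d\,AR^{3/2}=O(n^{-1/10}\sqrt{\log n})$. Therefore $\epsilon^2\ge c\,dA^2\mathsf H$, that is,
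\begin{equation}
\epsilon\ge c\,d\log n/\sqrt{nJ}.
\label{eq:dense}
\end{equation}

Next take $M=R$ blocks of length $w=|\calW|/M$. Let $\Phi(y)=\sum_{j\le R}\cos(2\pi jy)/j$, and let $z$ be uniform on $\{k/(3R):0\le k<3R\}$. On block $i$, put
\[
\varphi_{i,z}=A\big(\Phi(y-z)-\Phi(-z)\big),\qquad A=c_0\sqrt{d\log n/(nJ)}.
\]
This function vanishes at both ends of the block. Since $\Phi(0)=\mathsf H$ and $\Phi$ has mean zero, $\|\varphi_{i,z}\|_\infty\ge A\mathsf H/2$. Its derivative is
\[
\varphi_{i,z}'=-\frac{2\pi A}{w}\sum_{j\le R}\sin(2\pi j(y-z)),
\]
which is at most $CAMR=O(n^{-7/40}\sqrt{\log n})$ in absolute value.

The variables $\cos(2\pi jz)$ and $\sin(2\pi jz)$, $j\le R$, are orthogonal with second moments $1/2$. Expanding the sines and applying Bessel's inequality on block $i$ gives
\[
\E_z\Big(\int T_o\varphi_{i,z}'\Big)^2\le\frac{\pi^2A^2}{w}\int_{\text{block }i}T_o^2.
\]
Summing over $i$ and $o$ yields $M^{-1}\sum_i\E_z\,\calI_T(\varphi_{i,z})\le\pi^2JA^2/|\calW|$. Since $\log M\ge c\log n$, Lemma~\ref{lem:test}(b) applies and gives
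\begin{equation}
\epsilon\ge c\sqrt d\,\log^{3/2}n/\sqrt{nJ}.
\label{eq:sparse}
\end{equation}
Because $\Lambda_n\le3\log n$, the bounds \eqref{eq:full-info}, \eqref{eq:dense}, and \eqref{eq:sparse} prove (ii).

\emph{Part (iii).} Divide $\calW$ into $M$ equal blocks, each with a bump $\varphi_i$ of height $A$. A single edge meets at most one bump, so \eqref{eq:I3} gives $M^{-1}\sum_i\calI_T(\varphi_i)\le CA^2/M$.

With $M=\lfloor(n/d^2)^{1/3}\rfloor$ and $A=c_0/(M\sqrt d)$, the conditions of Lemma~\ref{lem:test}(a) hold with $R=M$. This gives $\epsilon\ge c\sqrt d\,A\ge c(d^2/n)^{1/3}$.

With $M=\lfloor(n/(d\log n))^{1/3}\rfloor$ and $A=c_0/M$, we have $\log M\ge c\log n$, and the conditions of Lemma~\ref{lem:test}(b) hold. This gives $\epsilon\ge c(d\log n/n)^{1/3}$. The two bounds together prove (iii).
\end{proof}

\end{document}
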